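# A Tight Stepsize Window for the Last Iterate of Heterogeneous Distributed Zeroth-Order Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HEDZOC algorithm of Wang, Yi, Hong and Liwang makes the time average of the squared gradient norm $\mathcal O(T^{-1/2})$ on heterogeneous nonconvex problems. We determine how much of this guarantee can pass to the last iterate when the stepsize $\alpha$ and the exploration radius are constant. Fix a connected network of $n\ge2$ agents and a dimension $p\ge3$. Consider smooth Lipschitz costs whose local gradients are never all small at the same point. Under exact communication, and for small $\alpha\le(\log T)^{-3}$, the worst-case expected squared gradient norm of the last iterate has exact order
$$\min\{1,\ \alpha^{-3/2}T^{-1}+\alpha^{3/2}T^{1/2}\}.$$
The second term grows with $T$. It comes from an example in which the estimator noise caused by heterogeneity turns a screw that lifts the iterate, which then falls off a cliff near iteration $T$. For $\alpha=T^{-\theta}$, the worst-case error vanishes exactly when $1/3<\theta<2/3$, and the best rate is $T^{-1/4}$. When $\alpha^2T=\mathcal O(1)$, the upper bound extends to all compressors admitted by HEDZOC and to squared gradients that grow linearly with the optimality gap. The constants depend on $p$, $n$ and the network.

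## I. Introduction

In distributed optimization, $n$ agents cooperate over a network to solve
$$\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].\tag{1}$$
When only function values are available, each agent can estimate its gradient from two evaluations. For nonconvex costs, this approach was analyzed in [3] for one agent and in [2] for networks with similar local costs. Wang, Yi, Hong and Liwang [1] removed the similarity assumption and added communication compression. Their algorithm, HEDZOC, satisfies
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(\bar x_k)\|^2=\mathcal O\big(\sqrt{p/(nT)}\big)+\mathcal O(n/T),\tag{2}$$
where $\bar x_k$ is the network average. Recent oracle lower bounds [4] show that the order $\sqrt{p/T}$ is unavoidable in a related high-dimensional single-agent model.

Among the conclusions of the three theorems of [1], only (2) involves a time average. All the others concern iteration $T$, whose iterate the agents hold when they stop. We ask how far (2) can be improved towards a bound on $\mathbb E\|\nabla f(\bar x_T)\|^2$.

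For stochastic gradient methods with decreasing stepsizes, the last gradient tends to zero almost surely [5], [6], but these results give no rate. Last-iterate rates for two-point methods are available under strong-convexity-type conditions [7]. Dutta et al. [8] asked which minimal assumptions give last-iterate guarantees without convexity.

The closest negative result is due to Drori and Shamir [9]. Using a flat region followed by a drop, they showed that no fixed iterate has a dimension-free guarantee. Their example needs a direction with negligible noise. A two-point estimator spreads the effect of heterogeneity over all directions, so in fixed dimension that example does not settle our question.

### A. Main Contributions

Define
$$\mathcal R(\alpha,T)=\min\{1,\ \alpha^{-3/2}T^{-1}+\alpha^{3/2}T^{1/2}\}.\tag{3}$$
All results concern a small constant stepsize, a constant exploration radius of size $\mathcal O(\sqrt\alpha)$, and a common initial point. We do not track the dependence of constants on $p$, $n$ or the network.

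(i) For $p\ge3$, $n\ge2$ and $\alpha\le(\log T)^{-3}$, we construct costs on which the last iterate has error $\Omega(\mathcal R(\alpha,T))$, even with exact evaluations and exact communication (Theorem 1). No stepsize in this range beats $T^{-1/4}$. The main part is the growing term. At $T=\lceil\alpha^{-3}\rceil$ the last iterate has error $\Omega(1)$, although the time average is $\mathcal O(\alpha)$.

(ii) We prove the matching upper bound for Lipschitz costs under exact communication, provided the mean squared local gradient is bounded away from zero (Theorem 2(a)). This gives the window $1/3<\theta<2/3$.

(iii) For $\alpha^2T=\mathcal O(1)$, which includes the constant stepsizes of [1], the upper bound holds for every compressor admitted in [1]. The Lipschitz condition can then be replaced by a growth condition (Theorem 2(b)).

### B. Organization and Notations

Section II explains the mechanism. Section III states the assumptions, and Section IV constructs the hard instances. Section V contains the preliminary analysis, Section VI the main results, and Section VII the conclusions. Three auxiliary lemmas are proved in the Appendix.

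**Notations:** $[x]_l$ is the $l$-th entry of $x$, and $e_l$ is the $l$-th unit vector. We write $t_+=\max\{t,0\}$, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. The symbol $\mathbb E_k$ denotes expectation given the past at iteration $k$. Total variation distance takes values in $[0,1]$. Throughout,
$$\tau=\alpha T,\qquad \mathcal E=1+\alpha^2T.$$
Positive constants $c,C$ may change between occurrences. They may depend on $p$, $n$, the network, the compressor, the gains and the constants named in the hypotheses. They never depend on $\alpha$, $T$, $\mu$ or the particular costs. We always assume that $\alpha$ is below such a constant.

## II. Existing Guarantees and Challenges

The estimator used in [1] is
$$g_i(x)=\frac p\mu\big(F_i(x+\mu\zeta_i,\xi_i)-F_i(x,\xi_i)\big)\zeta_i,\tag{4}$$
with $\zeta_i$ uniform on the unit sphere. Its mean is the average of $\nabla f_i$ over the ball of radius $\mu$ around $x$. For a linear cost with gradient $a$, the fourth moments of the sphere give
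$$\operatorname{Cov}\big(p\langle a,\zeta\rangle\zeta\big)=\frac{p\|a\|^2I+(p-2)aa^\top}{p+2}.\tag{5}$$
The analysis of [1] needs only the size of this matrix. The last iterate also depends on its shape.

The isotropic part of (5) makes arrival times random. A landscape therefore cannot place its steep region exactly at iteration $T$.

The rank-one part has the opposite effect. Anisotropic noise creates circulating currents, as in the Brownian gyrator [10] and in stochastic gradient descent [11]. Such currents can move a particle against a load, as in Brownian motors [12]. We use them to store energy of order $\alpha^2T$, which is released near iteration $T$.

The thermodynamic uncertainty relation [13] suggests the rate. A clock at temperature $\alpha$ that dissipates energy $\mathcal E$ during time $\tau$ should have timing error at least $\tau\sqrt{\alpha/\mathcal E}$. Releasing $\mathcal E$ over that duration gives squared gradient $\mathcal E^{3/2}/(\alpha^{3/2}T)$. This heuristic is not used in the proofs. We use only the elementary relations
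$$\mathcal R(\alpha,T)\asymp\min\Big\{1,\frac{\mathcal E^{3/2}}{\alpha^{3/2}T}\Big\}\ge\sqrt\alpha.\tag{6}$$

## III. Problem Formulation

Let $L$ be the Laplacian of a connected undirected graph, and let $\mathbf L=L\otimes I_p$. Bold vectors stack the agents' variables, and the compressor $\mathcal C$ acts agent by agent. With gains $\epsilon_1,\epsilon_2,\omega>0$, HEDZOC reads
$$\begin{aligned}
\mathbf q_k&=\mathcal C(\mathbf x_k-\tilde{\mathbf x}_k),\qquad \tilde{\mathbf x}_{k+1}=\tilde{\mathbf x}_k+\omega\mathbf q_k,\\
\mathbf x_{k+1}&=\mathbf x_k-\epsilon_1\epsilon_2\mathbf L(\tilde{\mathbf x}_k+\mathbf q_k)-\epsilon_2\mathbf v_k-\alpha\mathbf g_k,\\
\mathbf v_{k+1}&=\mathbf v_k+\epsilon_2\mathbf L(\tilde{\mathbf x}_k+\mathbf q_k).
\end{aligned}\tag{7}$$
Here $\mathbf g_k$ stacks the estimators $g_i(x_{i,k})$, and $\bar g_k$ is their average. All samples, directions and compressor seeds are independent. All variables start at zero, and $0<\mu\le\kappa\sqrt\alpha$ for a fixed $\kappa\ge1$. *Exact communication* means that $\mathcal C$ is the identity.

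Let $\mathbf E$ subtract the network average, and put $s_k=(\mathbf E\mathbf x_k,\mathbf v_k,\mathbf x_k-\tilde{\mathbf x}_k)$. This vector lies in the space $\mathcal S$ of triples whose first two components have zero network average. Then
$$\bar x_{k+1}=\bar x_k-\alpha\bar g_k,\qquad s_{k+1}=\mathcal M(s_k)-\alpha(\mathbf E\mathbf g_k,0,\mathbf g_k),\tag{8}$$
where the possibly random map $\mathcal M$ is the update with $\mathbf g_k=0$.

**Assumption 1.** There are a Euclidean norm on $\mathcal S$ and $c_s\in(0,1)$ such that $\|\mathcal M(s)\|_{L^2}\le(1-c_s)\|s\|$ for all $s$.

**Remark 1.** The compressors and gains admitted in [1] satisfy Assumption 1. For zero costs, the function $\mathcal L_2$ of [1] is a positive definite quadratic form in $s$, and [1, Lemma 3] with $\mu\to0$ says that it contracts in expectation. Under exact communication one can also check the assumption on each eigenspace of $L$. It holds if $\omega\le1$, $\epsilon_2<\epsilon_1$ and $\epsilon_1\epsilon_2\|L\|\le2$.

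**Assumption 2.** Every $F_i(\cdot,\xi)$ is $\ell$-smooth.

**Assumption 3** (Persistent heterogeneity). For some $h>0$ and all $x$,
$$\frac1n\sum_i\mathbb E\|\nabla F_i(x,\xi_i)\|^2\ge h^2.$$

**Assumption 4.** With $f^*=\inf f$, we have $f(0)-f^*\le\Delta$, and for all $i,x,\xi$,
$$\|\nabla F_i(x,\xi)\|^2\le\sigma^2+\eta^2(f(x)-f^*).$$

**Remark 2.** For exact evaluations, Assumption 3 says that the local gradients disagree wherever $\nabla f$ is small. In Assumption 4, the case $\eta=0$ is the Lipschitz condition. The case $\eta>0$ covers exactly evaluated costs with finite infima $f_i^*$, as in [1], because
$$\|\nabla f_i\|^2\le2\ell\sum_j(f_j-f_j^*)=2\ell n(f-f^*)+2\ell\Big(nf^*-\sum_jf_j^*\Big).$$
For sampled costs, Assumption 4 is stronger than the variance bound of [1].

Under Assumption 2, the estimator (4) is $p\ell$-Lipschitz in $x$ for every sample and direction. We use this repeatedly.

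## IV. Design of the Hard Instances

Let $p\ge3$, $n\ge2$, $H(t)=\sqrt{1+t^2}$ and
$$\lambda=\max\{\kappa\sqrt\alpha,\ \tau^{-1/2}\}.$$
Choose $\chi_i\in\{-1,0,1\}$ with $\sum_i\chi_i=0$ and at most one zero. The *track* consists of the exactly evaluated costs
$$f_i^\circ(x)=H([x]_2)+2H([x]_3)+\lambda^2\Psi(x/\lambda)+\chi_i\sin([x]_2-[x]_3),\tag{9}$$
where
$$\Psi(y)=\begin{cases}-y_1,&\kappa^2\alpha^2T\le1\quad\text{(slope)},\\ \varepsilon^3y_1+\sin(\varepsilon y_2)\cos y_1+\sin(\varepsilon y_3)\sin y_1,&\kappa^2\alpha^2T>1\quad\text{(screw)}.\end{cases}$$
The constant $\varepsilon\in(0,1]$ is fixed in Lemma 5.

In the screw case, the last term of (9) makes the noise strongest along $e_2-e_3$. This direction is oblique to the axes of the confining potential, so the iterate circulates in the $(e_2,e_3)$ plane. The screw converts the circulation into motion along $e_1$, which is uphill.

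The *hard instance* adds a cliff at a position $b>0$, together with two walls:
$$f_i(x)=f_i^\circ(x)+\psi([x]_1),\qquad\psi(0)=0,$$
$$\psi'(t)=-\min\{1,(-1-t)_+\}-\min\{1,(t-b)_+\}+\min\{2,(t-b-\Lambda)_+\}.\tag{10}$$
The height of the cliff is $\Lambda=1$ for the slope and $\Lambda=1+\varepsilon^3\lambda b$ for the screw. Note that $\psi=0$ on $[-1,b]$ and $\min\psi=-\Lambda$.

**Lemma 1.** For any $0<\lambda\le1/100$, the track and the hard instance are $8$-smooth and $5$-Lipschitz, and they satisfy Assumption 3 with $h=1/3$. The hard instance satisfies $|f_i-f|\le1$. It also satisfies $f(0)-f^*\le4$, provided $\lambda b\le5/2$ in the slope case.

*Proof.* The smoothness and Lipschitz bounds follow by differentiation. Since $\sum_i\chi_i=0$ and $\sum_i\chi_i^2\ge2n/3$,
$$\frac1n\sum_i\|\nabla f_i\|^2\ge\|\nabla f\|^2+\frac43\cos^2([x]_2-[x]_3).$$
If $|[x]_2-[x]_3|\le1$, the last term exceeds $1/9$. Otherwise one of these two coordinates has magnitude at least $1/2$, and $\|\nabla f\|\ge H'(1/2)-\lambda\ge1/3$.

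For the slope, the initial gap is at most $\lambda(b+3)+1\le4$. For the screw, $\varepsilon^3\lambda t+\psi(t)\ge-1$ for all $t$, so the gap is at most $1+2\lambda^2$. ∎

Thus the cliff may be very high while the initial gap stays bounded. The algorithm gains the height itself.

## V. Preliminary Convergence Analysis

The analysis has three ingredients.

(i) We steer a run by slightly distorting its random directions. This is a form of asymptotic coupling [14].

(ii) We compute the speed of the screw with a perturbed test function [15]. Its fluctuations are controlled by the method of [16].

(iii) We turn overlap between transition laws at different times into a last-iterate bound. This is a quantitative use of the idea behind the zero–two law [17].

Assumptions 1–3 and $p\ge2$ are in force throughout this section.

### A. A Reference Chain

Under exact communication, (8) is a Markov recursion $Z^+=\mathcal T(Z,\varpi)$. Here $Z=(z,s)$, the vector $z$ is the network average, and $\varpi=(\xi_i,\zeta_i)_{i\le n}$. We also allow the *synchronized* recursion, in which $\mathcal S=\{0\}$ and every agent evaluates (4) at $z$.

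In either case, the *reference chain* adds after each step an independent vector, uniform in the ball of radius $r=e^{-1/\sqrt\alpha}$ in $\mathbb R^p\times\mathcal S$. This perturbation is only a device of the proof. Let $P$ be the resulting transition kernel, and put
$$m=\Big\lfloor\frac1{10\ell\alpha}\Big\rfloor,\qquad\mathcal D_K=\Big\{(z,s):\ \sup_{i,\xi}\|\nabla F_i(z,\xi)\|\le K,\ \|s\|\le K\alpha\Big\}.$$

On $\mathcal D_K$, with $a_i=\nabla F_i(z,\xi_i)$,
$$g_i=p\big(\langle a_i,\zeta_i\rangle+R_i(\zeta_i)\big)\zeta_i,\tag{11}$$
where $R_i(0)=0$ and $R_i$ is $C\sqrt\alpha$-Lipschitz on the unit ball. By (5), Assumption 3 and independence of the agents,
$$\operatorname{Cov}(\bar g)\succeq cI\quad\text{on }\mathcal D_K.\tag{12}$$

**Lemma 2.** A reference chain started in $\mathcal D_K$ stays in $\mathcal D_C$ for $m$ steps, for every choice of samples and unit directions. Moreover, for $k\le m$,
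$$\|z_k-z_0\|_{L^2}\le\tfrac54\alpha k\|\nabla f(z_0)\|+C\sqrt\alpha,\tag{13}$$
$$\|\nabla f(z_k)-\nabla f(z_0)\|_{L^2}\le\tfrac18\|\nabla f(z_0)\|+C\sqrt\alpha.\tag{14}$$

*Proof.* Let $G_k=1+\|s_k\|+\sup_{i,\xi}\|\nabla F_i(z_k,\xi)\|$. Then $\|\mathbf g_k\|\le CG_k$, so $G_{k+1}\le(1+C\alpha)G_k$ and $\|s_{k+1}\|\le(1-c_s)\|s_k\|+C\alpha G_k$. This proves the first claim.

The vector $z_k-z_0+\alpha\sum_{j<k}\nabla f(z_j)$ is a martingale with increments $\mathcal O(\alpha)$, plus a bias $\mathcal O(k\alpha^{3/2})$. Its $L^2$ norm is at most $C\sqrt\alpha$. Gronwall's inequality and $e^{1/10}\le5/4$ give (13), and smoothness gives (14). ∎

**Lemma 3** (Steering). For each $K$ there are $\bar w,\bar\gamma\in(0,1]$ and $C_0\ge2$ with the following property. Given $Z'\in\mathcal D_K$ and $\|w\|\le\bar w$, there is a measurable map $\varpi\mapsto\varpi'$ such that:

(i) the law of $\varpi'$ has a density $\rho$ relative to the law of $\varpi$, and $|\rho-1|\le C\|w\|$;

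(ii) if $w=\gamma(z'-z)/\alpha$ for a state $Z=(z,s)$ and some $\gamma\in[C_0\alpha,\bar\gamma]$, then
$$\mathbb E\|\mathcal T(Z',\varpi')-\mathcal T(Z,\varpi)\|^2\le(1-\gamma)\|Z'-Z\|^2.$$

*Proof.* See Appendix A. ∎

A *steered chain* is a reference chain driven by $\varpi_k'$, with $w_k$ determined by the past. By (i), the chain rule and convexity of relative entropy,
$$\mathrm{KL}(\text{steered path}\,\|\,\text{reference path})\le C\,\mathbb E\sum_k\|w_k\|^2.\tag{15}$$

For a constant $B$, let $\phi(z)=\min\{\|\nabla f(z)\|^2,B\}$. We also regard $\phi$ as a function of the state.

**Lemma 4.** (i) If $Z,Z'\in\mathcal D_K$ and $\|Z-Z'\|\le K\sqrt\alpha$, then
$$\|P^m(Z,\cdot)-P^m(Z',\cdot)\|_{\rm TV}\le1-c.$$

(ii) Suppose that communication is exact and $\log T\le\alpha^{-1/3}$. Let $\mathcal A$ be the event that $(\bar x_k,s_k)$ leaves $\mathcal D_K$ by iteration $T$. Then
$$|\mathbb E\phi(\bar x_T)-P^T\phi(0)|\le C(\alpha+\mathbb P(\mathcal A)).$$

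*Proof.* See Appendix B. ∎

### B. The Climb and the Fall

In this subsection $\lambda$ is below a small constant. The instances of Section IV are Lipschitz, so some set $\mathcal D_K$ containing $0$ is invariant. We take it as the state space. All evaluation points then lie within $\mu+C\alpha\le2\lambda$ of $z_k$.

**Lemma 5.** The constant $\varepsilon$ can be chosen so that the following holds. Run the reference chain on the track from $0$, and let $Y_k=[z_k]_1/\lambda$ and $\varsigma=\min\{1,\kappa\alpha\sqrt T\}$. There is a speed $\nu\in[c,C]$, equal to $1$ for the slope, such that
$$\|Y_k-Y_j-\nu\alpha(k-j)\|_{L^2}\le C\varsigma\sqrt{1+\alpha|k-j|}\qquad(j,k\ge0).\tag{16}$$
Moreover, for every $j\ge0$ and $R\ge1$, with probability at least $1-C/\sqrt R$,
$$|Y_k-Y_j-\nu\alpha(k-j)|\le R+\tfrac\nu2\alpha|k-j|\quad\text{for all }k\ge0.\tag{17}$$

*Proof.* In both cases,
$$|Y_{k+1}-Y_k|\le C\varsigma\sqrt\alpha,\qquad|\mathbb E_k[Y_{k+1}-Y_k]|\le C\alpha.\tag{18}$$
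For the slope, $Y_k-\alpha k$ is a martingale, which proves (16).

For the screw, $\lambda=\kappa\sqrt\alpha$. Write $y=z/\lambda$, let $y^+$ be its value after one step, and put $Q=\cosh y_2+\cosh y_3$. Until $\varepsilon$ is fixed, constants do not depend on it.

**(i) Confinement.** For $l=2,3$, the increment of $y_l$ is $\mathcal O(\sqrt\alpha)$. Its mean is $-(l-1)\alpha H'(\lambda y_l)/\lambda+\mathcal O(\alpha)$. Since $|H'(t)|\ge\min\{|t|,1\}/2$,
$$\mathbb E\cosh y_l^+\le\Big(1-\frac\alpha2\min\{|y_l|,\lambda^{-1}\}|\tanh y_l|+C\alpha\Big)\cosh y_l.$$
Consequently,
$$PQ\le(1-\alpha)Q+C\alpha,\qquad\sup_k\mathbb EQ(Z_k)\le C.\tag{19}$$

**(ii) The generator.** Put $a=e_2-e_3$. Then $\bar g$ is bounded and equals $\frac pn\sum_i\chi_i\langle a,\zeta_i\rangle\zeta_i+\mathcal O(\sqrt\alpha\,Q)$. The leading term has mean zero. By (5),
$$\mathbb E(y^+-y)(y^+-y)^\top=\alpha\Sigma+\mathcal O(\alpha^{3/2}Q),\qquad\Sigma=\frac{\sum_i\chi_i^2}{\kappa^2n^2}\cdot\frac{2pI+(p-2)aa^\top}{p+2}.$$
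Thus $\Sigma_{12}=\Sigma_{13}=0$, and $\Sigma_{23}<0$ because $p\ge3$.

The trigonometric part of $\Psi$ is a sum of plane waves whose wave vectors have length $\sqrt{1+\varepsilon^2}$. Averaging over a ball of radius $\mu/\lambda\le1$ multiplies all of them by one factor $\vartheta\in[\cos\sqrt2,1]$, and $\cos\sqrt2>0$. The terms containing $\chi_i$ cancel in the mean, up to the $\mathcal O(\alpha)$ consensus error. With $W=y_2\cos y_1+y_3\sin y_1$, we obtain
$$\mathbb E[y^+-y]=-\alpha\big(y_2e_2+2y_3e_3+\vartheta\varepsilon\nabla W\big)+\mathcal O\big(\alpha(\varepsilon^3+\sqrt\alpha)Q\big).$$

**(iii) Positive speed.** Let $d=\Sigma_{11}/2$, and define
$$\mathcal L=\tfrac12\operatorname{tr}(\Sigma\nabla^2)-y_2\partial_2-2y_3\partial_3,\qquad\Gamma_1=\frac{y_2\sin y_1}{d+1}-\frac{y_3\cos y_1}{d+2}.$$
Direct differentiation gives $\mathcal L\Gamma_1=\partial_1W$ and
$$\langle\nabla W,\nabla\Gamma_1\rangle=\frac{y_2y_3}{2(d+1)(d+2)}+\Xi,$$
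where $\Xi$ lies in the span of the products of $\cos2y_1,\sin2y_1$ with $1,y_2^2,y_2y_3,y_3^2$.

On this span, $\mathcal L$ is triangular with negative diagonal, and hence invertible. Also $\mathcal L(y_2y_3)=-3y_2y_3+\Sigma_{23}$. There is therefore a function $\Gamma_2$, trigonometric in $y_1$ and quadratic in $(y_2,y_3)$, with
$$\mathcal L\Gamma_2=\langle\nabla W,\nabla\Gamma_1\rangle+\nu_0,\qquad\nu_0=\frac{-\Sigma_{23}}{6(d+1)(d+2)}>0.$$

Put $\Gamma=y_1+\vartheta\varepsilon\Gamma_1+\vartheta^2\varepsilon^2\Gamma_2$. The error terms in (ii) and the derivatives of $\Gamma$ grow polynomially in $(y_2,y_3)$, so their products are still dominated by $Q$. Taylor's formula gives
$$\mathbb E\Gamma(y^+)-\Gamma(y)\ge\alpha\big(\vartheta^2\varepsilon^2\nu_0-C(\varepsilon^3+\sqrt\alpha)Q\big).$$
Fix $\varepsilon$ small, and then take $\alpha$ small. Using (19) and $|\Gamma-y_1|\le CQ$, we find
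$$\mathbb EY_k\ge c\alpha k-C.\tag{20}$$

**(iv) Fluctuations.** The dynamics commute with translations of $z$ by multiples of $2\pi\lambda e_1$ and along $e_4,\dots,e_p$. Identify states that differ by such translations.

By (19), $P^mQ\le(1-c)Q+C$. Any two states in a fixed sublevel set of $Q$ have representatives at distance $\mathcal O(\sqrt\alpha)$, so Lemma 4(i) applies to them. As in [16], for a small constant $c'$, the maximal coupling of $P^m$ contracts the distance
$$\mathbf 1_{Z\ne Z'}\big(2+c'Q(Z)+c'Q(Z')\big)$$
in expectation by a factor $1-c$. The drift inequality gives this when $Q(Z)+Q(Z')$ is large, and the overlap gives it otherwise.

The function $J(Z)=\mathbb E_Z[Y_m-Y_0]$ is bounded by (18). Hence $P^{jm}J$ converges to a constant $\bar J$, and
$$|P^{jm}J-\bar J|\le C\min\{1,(1-c)^jQ\}\le C(1-c)^{j/2}\sqrt Q.$$
Let $X_j=Y_{(j+1)m}-Y_{jm}-\bar J$. The Markov property, the Cauchy–Schwarz inequality, (18) and (19) give $|\mathbb EX_iX_j|\le C(1-c)^{|i-j|/2}$. Summation proves (16) with $\nu=\bar J/(\alpha m)\le C$, since incomplete blocks contribute $\mathcal O(1)$ in $L^2$. Letting $k\to\infty$ in (20) shows that $\nu\ge c$.

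**(v) The maximal bound.** This step covers both tracks. On each side of $j$, group the indices $k$ by $i^2\le\alpha|k-j|<(i+1)^2$. Apply (16) at the first index of a group, and use (18) with Doob's inequality inside it. The maximum of the left side of (17) over the group has $L^2$ norm at most $C(i+1)$. By Chebyshev's inequality, (17) fails with probability at most
$$C\sum_{i\ge0}\frac{(i+1)^2}{(R+\nu i^2/2)^2}\le\frac C{\sqrt R}.\qquad∎$$

Let $k^*=\lceil\log(1/\lambda)/\log(1+\alpha)\rceil$. Up to $\mathcal O(1/\alpha)$, this is the number of steps needed to accelerate from the edge of the cliff.

**Lemma 6.** There are constants $c_1,C_1$ such that the following holds for every fixed $C_2$ and sufficiently small $\lambda$. Start the reference chain on the hard instance with $-2\lambda\le[z_0]_1-b\le0$. If
$$-C_2\le\alpha(j-k^*)\le c_1\Lambda-C_1,\tag{21}$$
then $\mathbb E\|\nabla f(z_j)\|^2\ge c$, where $c$ may depend on $C_2$.

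*Proof.* Let $u_k=[z_k]_1-b$, so that $|u_{k+1}-u_k|\le C\alpha$. Let $k_1$ be the first time that $u_k\ge R'\lambda$, where $R'\ge2$ is a constant chosen below. Let $k_2$ be the first time that $u_k\ge1/2$.

*Crossing the edge.* There is a constant $\beta_0$ such that, before $k_1$,
$$\mathbb E_k\exp\big(\beta_0(u_{k+1}-u_k)/\lambda\big)\ge1+\alpha.$$
For the slope, the increment of $u_k/\lambda$ has mean at least $\alpha$, so $\beta_0=1$ works. For the screw, its mean is at least $-C\alpha$, and its second moment is at least $c\alpha$ by (12). A large $\beta_0$ then works, because $e^t\ge1+t+t^2/4$ for $|t|\le1$.

Optional stopping gives
$$e^{-2\beta_0}\le e^{\beta_0(R'+1)}\big(\mathbb P(k_1\le k)+(1+\alpha)^{-k}\big).$$
Hence $k_1\le C/\alpha$ with probability at least $c$.

*Accelerating.* While $0\le u_k\le1/2$, we have $\mathbb E_ku_{k+1}=(1+\alpha)u_k+\mathcal O(\alpha\lambda)$. Up to the exit from this interval, $(1+\alpha)^{k_1-k}u_k-u_{k_1}$ is therefore $\mathcal O(\lambda)$ plus a martingale of variance at most $C\alpha\le C\lambda^2$. These constants do not depend on $R'$. For large $R'$, Doob's inequality bounds this difference by $R'\lambda/2$ with conditional probability at least $1/2$. On the two events so far,
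$$c(1+\alpha)^{k-k^*}\le u_k\le C(1+\alpha)^{k-k^*}\qquad(k_1\le k\le k_2).\tag{22}$$
In particular, $\alpha(k_2-k^*)\ge-C_1$ for a constant $C_1$.

*Falling.* For small $c_1$, the bound on the increments keeps $u_k\le3\Lambda/4$ during the $c_1\Lambda/\alpha$ steps after $k_2$. On $[1/4,3\Lambda/4]$ the mean increment is at least $\alpha/8$, so $e^{-u_k/\sqrt\alpha}$ is a supermartingale there. The probability of returning to $1/4$ during these steps is at most $e^{-1/(4\sqrt\alpha)}$.

Let $j$ satisfy (21). For small $\lambda$ we have $j\ge k_1$ on these events. Use (22) if $j\le k_2$, and the preceding paragraph otherwise. With probability at least $c$, we get $ce^{-C_2}\le u_j\le3\Lambda/4$. At such a point $|\partial_1f|\ge\min\{1,u_j\}-C\lambda$, which proves the lemma. ∎

### C. Bound for the Reference Chain

In this subsection we also impose Assumption 4 and $\eta^2\alpha^2T\le A$ for a constant $A$. Let $V=1+(f-f^*)/\mathcal E$. Then $\|\nabla F_i\|^2\le CV$. For a trajectory $(z_k)$, define
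$$\Phi=\max_{k\le2T}\Big(V(z_k)+\frac\alpha{2\mathcal E}\sum_{j<k}\|\nabla f(z_j)\|^2\Big).$$

**Lemma 7.** Let $(z_k,s_k)$ be HEDZOC, with any compressor satisfying Assumption 1, or a reference chain. Suppose that $V(z_0)\le K$ and $s_0=0$. Then
$$(\mathbb E_k\|s_{k+1}\|^2)^{1/2}\le(1-c)\|s_k\|+C\alpha\sqrt{V(z_k)}.\tag{23}$$
Moreover, there is a constant $K'$ such that
$$\mathbb E\Phi\le C,\qquad\mathbb E[\Phi;\Phi>K']\le C\sqrt\alpha,\qquad\max_{k\le2T}\mathbb E\|s_k\|^2\le C\alpha^2.$$

*Proof.* See Appendix C. ∎

In particular, the time average of $\mathbb E\|\nabla f(\bar x_k)\|^2$ is $\mathcal O(1/(\alpha T)+\alpha)$. The next lemma limits how much of the sum can fall on a single iteration.

**Lemma 8.** If $V(z)\le K$ and $1\le t\le T$, then
$$P^t\phi(z,0)\le C\mathcal E^{3/2}/(\alpha^{3/2}t).$$

*Proof.* Since $\phi\le B$, we may assume $t\ge(\mathcal E/\alpha)^{3/2}$. Put $l=\lfloor\sqrt{t/\mathcal E}/(10\ell)\rfloor$, so that $1\le l\le m$. Let $N$ be the largest even integer with $N(m+l/2)\le t$. Then $t/(3m)\le N\le t/m$ and $N\ge c\alpha^{-1/2}$.

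Let $\mathcal G=\{\Phi\le K'\}$. On $\mathcal G$ the chain stays in a fixed set $\mathcal D=\mathcal D_{K''}$ up to time $2T$. By Lemma 7, $\mathbb P(\mathcal G^c)\le C\sqrt\alpha$.

**(i) Random observation times.** Let $B_1,\dots,B_N$ be independent fair bits, independent of the chain. Set
$$S_0=t-N(m+l/2),\qquad S_j=S_{j-1}+m+lB_j.$$
Then $S_N+l\le2T$ and $\mathbb P(S_N=t)\ge1/(2\sqrt N)$.

The joint law of the bits and the observations $(Z_{S_j})_{j\le N}$ factors over the blocks. Given the observations, the bits are therefore independent, with means
$$\pi_j=\frac{dP^{m+l}(Z_{S_{j-1}},\cdot)}{d(P^m+P^{m+l})(Z_{S_{j-1}},\cdot)}(Z_{S_j}).$$
Let $\Upsilon=\sum_j\pi_j(1-\pi_j)$. At frequency $u$, the conditional characteristic function of $\sum_jB_j$ has modulus at most $\exp(-2\Upsilon\sin^2(u/2))$. Fourier inversion gives
$$\mathbb P\big(S_N=t\mid(Z_{S_j})_{j\le N}\big)\le C/\sqrt\Upsilon.\tag{24}$$

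**(ii) Most blocks have an uncertain length.** Call a state in $\mathcal D$ *fast* if $\|\nabla f\|^2>R\mathcal E/(\alpha t)$ there, and *slow* otherwise. Here $R$ is a large constant. A block is fast or slow according to its initial state.

Since $\mathcal E/(\alpha t)\ge\alpha$, the right side of (14) is at most $\|\nabla f(z_0)\|/4$ at a fast state. Apply Markov's inequality to $m^{-1}\sum_{k<m}\|\nabla f(z_k)-\nabla f(z_0)\|^2$. With conditional probability at least $3/4$, the first $m$ squared gradients of a fast block sum to at least $mR\mathcal E/(4\alpha t)$.

On $\mathcal G$, at most $8K't/(mR)\le N/8$ blocks can have this property. By Azuma's inequality, outside an event of probability $e^{-cN}$, the event $\mathcal G$ therefore implies that at most $N/3$ blocks are fast.

From a slow state $Z$, (13) shows that the state after $l$ steps is within $C\sqrt\alpha$ of $Z$ with probability at least $1/2$. Lemmas 2 and 4(i) give
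$$\|P^m(Z,\cdot)-P^{m+l}(Z,\cdot)\|_{\rm TV}\le1-c.$$
The conditional mean of $\pi_j(1-\pi_j)$ is at least one quarter of the overlap of these two laws. A second application of Azuma's inequality gives a constant $c_2$ with
$$\mathbb P(\mathcal G\cap\{\Upsilon<c_2N\})\le2e^{-cN}.\tag{25}$$

**(iii) Averaging.** By independence, $P^t\phi(z,0)\,\mathbb P(S_N=t)=\mathbb E[\phi(Z_{S_N});S_N=t]$. Split this expectation according to whether $\Upsilon\ge c_2N$. Use (24), (25) and the independence of $\mathcal G$ and $S_N$ to obtain
$$P^t\phi(z,0)\le C\,\mathbb E\phi(Z_{S_N})+C\sqrt\alpha.\tag{26}$$
By (14), for $k+l\le2T$,
$$\mathbb E\phi(Z_k)\le\frac3l\sum_{j=k}^{k+l-1}\mathbb E\|\nabla f(z_j)\|^2+C\sqrt\alpha.$$
The possible values of $S_N$ are $l$ apart, and each has probability at most $C/\sqrt N$. Lemma 7 now gives
$$\mathbb E\phi(Z_{S_N})\le\frac{C\mathcal E}{\alpha l\sqrt N}+C\sqrt\alpha\le\frac{C\mathcal E^{3/2}}{\alpha^{3/2}t}.$$
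The last step uses $\mathcal E^{3/2}\ge\alpha^2t$. Together with (26), this proves the lemma. ∎

## VI. Main Results

### A. Lower Bound

**Theorem 1.** Let $p\ge3$ and $n\ge2$. Suppose that communication is exact and Assumption 1 holds. There are $c,\alpha_0>0$ with the following property. For every $\alpha\le\alpha_0$, every $0<\mu\le\kappa\sqrt\alpha$ and every $T\ge1$ with $\log T\le\alpha^{-1/3}$, there are exactly evaluated costs satisfying Assumptions 2–4 with
$$\ell=8,\quad h=1/3,\quad\Delta=4,\quad\sigma=5,\quad\eta=0,$$
and with $|f_i-f|\le1$, such that
$$\mathbb E\|\nabla f(\bar x_T)\|^2\ge c\,\mathcal R(\alpha,T).$$

*Proof.* First suppose $\tau\ge\tau_0$, for a large constant $\tau_0$. Then $\lambda$ is as small as needed.

There is a constant $c_3$ such that $\Lambda\ge c_3\mathcal E$ whenever $b\ge\lambda\nu\tau/4$. For the slope this holds because $\mathcal E\le2$. For the screw it holds because $\lambda^2\tau\ge\alpha^2T$. For a large constant $R$, put
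$$D=c_1c_3\mathcal E+\frac{8R}\nu,\qquad T_1=T-k^*+\Big\lceil\frac{C_1-c_1c_3\mathcal E}\alpha\Big\rceil,\qquad T_2=T_1+\Big\lceil\frac D\alpha\Big\rceil.$$
We have $\alpha k^*\asymp\log(1/\lambda)\le\log\tau$ and $\mathcal E=1+\alpha\tau$. Thus $T/2\le T_1<T_2\le T$ for large $\tau_0$ and small $\alpha_0$.

Run the reference chain on the track. By Lemma 5, with probability at least $1/2$, the bound (17) holds for both $j=0$ and $j=T_1$, and $|Y_{T_1}-\nu\alpha T_1|\le R\varsigma\sqrt\tau$. On this event,
$$\inf_kY_k\ge-R,\qquad\max_{k\le T_1}Y_k\le Y_{T_1}+R,\qquad Y_{T_2}\ge Y_{T_1}+\nu D/2-R.$$

For a level $\beta$, let $\mathcal B_\beta$ be the event that $Y$ first reaches or exceeds $\beta$ at a time in $(T_1,T_2]$, without having fallen below $-R$. On the event above, $\mathcal B_\beta$ occurs for an interval of levels of length at least $\nu D/4$. This interval is contained in the deterministic interval
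$$\mathcal I=\nu\alpha T_1+[-R\varsigma\sqrt\tau,\ R\varsigma\sqrt\tau+\nu D]\subset[\nu\tau/4,\,2\nu\tau].$$
By Fubini's theorem, some $\beta\in\mathcal I$ satisfies
$$\mathbb P(\mathcal B_\beta)\ge\frac{\nu D}{8|\mathcal I|}\ge c\min\Big\{1,\frac{\mathcal E}{\varsigma\sqrt\tau}\Big\}\ge c\,\mathcal R(\alpha,T).\tag{27}$$
Indeed, $\mathcal E/(\varsigma\sqrt\tau)$ has order $\alpha^{-3/2}T^{-1}$ for the slope and $\alpha^{3/2}T^{1/2}$ for the screw.

Place the cliff at $b=(\beta+2)\lambda$. For the slope, $\lambda b\le2+2\lambda^2$, so Lemma 1 applies. Drive the chains on the track and on the hard instance with the same randomness. On $\mathcal B_\beta$, all evaluations before the arrival time $k$ have first coordinate in $[-1,b]$. The two chains therefore agree up to time $k$.

At that time $-2\lambda\le[z_k]_1-b\le0$. The remaining number of steps, $j=T-k$, satisfies (21) with any constant $C_2\ge C_1+8R/\nu+1$. The strong Markov property, Lemma 6 and (27) give
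$$\mathbb E\|\nabla f(z_T)\|^2\ge c\,\mathcal R(\alpha,T).$$
Apply Lemma 4(ii) with $B=25$ and $\mathbb P(\mathcal A)=0$. Passing to HEDZOC costs $\mathcal O(\alpha)$, which is negligible by (6).

Finally, suppose $\tau<\tau_0$. Use the slope instance with $b=5p\tau_0+100$ and with $\lambda$ replaced by $1/b$. Since $\|\bar x_T\|\le5p\tau<b$, we have $\|\nabla f(\bar x_T)\|\ge1/b$ surely. ∎

**Remark 3.** These instances satisfy the assumptions of [1] with constants independent of $T$. In particular, $f^*-\frac1n\sum_if_i^*\le1$. Hence the time average in (2) cannot be replaced by the last iterate, even under the Lipschitz and bounded-dissimilarity conditions that [1] removes. As usual for a worst-case bound, the instance depends on the horizon and on the algorithm's parameters.

### B. Matching Upper Bound

**Theorem 2.** Let $p\ge2$, and suppose that Assumptions 1–4 hold and $\eta^2\alpha^2T\le A$. Suppose also that either

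(a) communication is exact, or

(b) $\alpha^2T\le A$.

Then there are $C,\alpha_0>0$ such that, for $\alpha\le\alpha_0$,
$$\mathbb E\|\nabla f(\bar x_T)\|^2\le C\,\mathcal R(\alpha,T).$$

*Proof.* Apply Lemma 7 to HEDZOC with $K=1+\Delta$. Since $\|\nabla f(\bar x_T)\|^2\le C\Phi$, we may assume $\mathcal R(\alpha,T)<1$. Then $T\le\alpha^{-3}$. Moreover, for every event $\mathcal A$,
$$\mathbb E[\|\nabla f(\bar x_T)\|^2;\mathcal A]\le C(\mathbb P(\mathcal A)+\sqrt\alpha).\tag{28}$$
The function $\sqrt V$ is $C$-Lipschitz, so $V$ is bounded within distance $1$ of $\{V\le K'\}$. Choose $B$ so that $\phi=\|\nabla f\|^2$ on this neighborhood.

**(a)** On $\{\Phi\le K'\}$ the state stays in a fixed set $\mathcal D_{K''}$. Lemmas 4(ii) and 8, together with (28), give
$$\mathbb E\|\nabla f(\bar x_T)\|^2\le P^T\phi(0)+C\sqrt\alpha\le C\,\mathcal R(\alpha,T).$$

**(b)** The compressor may be discontinuous, so we compare only the network averages. Let $z_k$ be a synchronized reference chain started at $0$, and put $d_k=z_k-\bar x_k$. Steer it with $w_k=C_0d_k$, using the samples and directions of HEDZOC. Set $w_k=0$ from the first time $k^\dagger$ at which $V(\bar x_k)>K'$ or $C_0\|d_k\|>\bar w$.

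*The tracking error.* The average estimator of HEDZOC differs from the synchronized one at $\bar x_k$ by at most $C\|s_k\|$. Let $D_k=\|d_k\|+C_3\alpha\|s_k\|$, with $C_3$ large. Lemma 3(ii) and (23) give, for $k<k^\dagger$,
$$(\mathbb E_kD_{k+1}^2)^{1/2}\le(1-\alpha)D_k+C\alpha^2.\tag{29}$$
Hence $\mathbb E[D_k^2;k\le k^\dagger]\le C\alpha^2$.

For $k<k^\dagger$, the conditional variance of $D_{k+1}$ is at most $C\alpha^2(D_k^2+\|s_k\|^2+\alpha^2)$. Its expectation on that event is at most $C\alpha^4$. Unrolling (29) shows that, for $k\le\min\{k^\dagger,T\}$,
$$D_k\le C\alpha+|M_k|,\qquad M_k=\sum_{j<\min\{k,k^\dagger\}}(1-\alpha)^{k-j-1}(D_{j+1}-\mathbb E_jD_{j+1}).\tag{30}$$
By orthogonality, $\mathbb EM_k^2\le C\alpha^3$ for all $k\le T$. A union bound then gives $\mathbb P(k^\dagger\le T)\le C\sqrt\alpha+CT\alpha^3\le C\sqrt\alpha$.

*Removing the steering.* Put $r_0=\alpha^{-3/2}/T$, so that $\sqrt\alpha/A\le r_0<1$. Let $j^*$ be the largest integer with $2^{j^*}r_0\le1$. Define $k_j=T-\lfloor2^{-j}T\rfloor$ for $0\le j\le j^*$, and $k_{j^*+1}=T$. Set
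$$I_j=\sum_{k_j\le k<k_{j+1}}\|w_k\|^2,\qquad b_j=\mathbb E[P^{T-k_j}\phi(z_{k_j});\,k^\dagger>k_j].$$
By (30) and Markov's inequality, $I_j\le C2^{-j}$ outside an event of probability $C\alpha$.

Lemma 8 gives $b_0\le Cr_0$. It also bounds the integrand of $b_{j+1}$ by $C2^jr_0$ when $j<j^*$. For $j=j^*$, the same bound follows from $\phi\le B$.

Let $\rho$ be the density in Lemma 3. For $u\ge0$ and $0<\delta<1$, Hölder's inequality, the bound $\rho^{1/\delta}\le e^{(\rho-1)/\delta}$ and Hoeffding's lemma give
$$\mathbb E[\rho u^{1-\delta}]\le(\mathbb Eu)^{1-\delta}e^{C\|w\|^2/\delta}.$$
Therefore
$$\big(P^{T-k}\phi(z_k)\big)^{1-\delta}\exp\Big(-\frac C\delta\sum_{k_j\le i<k}\|w_i\|^2\Big),\qquad k\ge k_j,$$
is a supermartingale. With Jensen's inequality, this yields
$$b_{j+1}\le(C2^jr_0)^\delta e^{C2^{-j}/\delta}\,b_j^{1-\delta}+C\alpha.$$
Taking $\delta=2^{-1-j/2}$, we get
$$\max\{b_{j+1},r_0\}\le e^{C(j+1)2^{-j/2}}\max\{b_j,r_0\}+C\alpha.$$
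The product of these factors converges, and $j^*=\mathcal O(\log(1/\alpha))$. Hence $b_{j^*+1}\le Cr_0$.

On $\{k^\dagger>T\}$ we have $\|\nabla f(\bar x_T)\|^2\le2\phi(z_T)+2\ell^2\|d_T\|^2$. Using (28) on the complement,
$$\mathbb E\|\nabla f(\bar x_T)\|^2\le2b_{j^*+1}+C\alpha^2+C\sqrt\alpha\le Cr_0.\qquad∎$$

**Remark 4.** Assumption 3 cannot be dropped. In the slope case, take $\chi_i=0$, delete the $H$ terms, and set $r=0$. The estimators on the track are then $\mathcal O(\lambda)$, so Lemma 5 holds with $\varsigma=\sqrt\alpha$. The slope case of Lemma 6 uses no heterogeneity, and Lemma 4 is not needed. Now (27) gives an $\Omega(1)$ lower bound for identical agents whenever $\kappa^2\alpha^2T\le1$. In this range, the non-vanishing variance that obstructs the analysis in [1] is what provides a last-iterate guarantee.

### C. The Stepsize Window

**Corollary 1.** In the setting of Theorem 1, let $\alpha=T^{-\theta}$ with $\theta>0$. As $T\to\infty$, the supremum of $\mathbb E\|\nabla f(\bar x_T)\|^2$ over all costs satisfying Assumptions 2–4 with the constants of Theorem 1 is
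$$\Theta\Big(\min\big\{1,\ T^{-\frac14+\frac32|\theta-\frac12|}\big\}\Big).$$
It tends to zero if and only if $1/3<\theta<2/3$.

*Proof.* Substitute $\alpha=T^{-\theta}$ in Theorems 1 and 2(a). ∎

**Remark 5.** On the same class, the time average converges for every $\theta\in(0,1)$. The exponent $\theta=1/2$ of [1, Theorem 1] is also the best one for the last iterate, but it gives $T^{-1/4}$ in place of $T^{-1/2}$. By Theorem 2(b), compression does not worsen this exponent. For Polyak–Łojasiewicz costs with an unknown constant, [1, Theorem 2] allows any $\theta\in(1/2,1)$ and improves as $\theta\to1$. If that condition fails, only the choices $\theta<2/3$ retain a uniform last-iterate guarantee.

## VII. Conclusions

We determined the worst-case last-iterate error of HEDZOC with constant parameters, for Lipschitz and persistently heterogeneous costs, under exact communication and in fixed dimension $p\ge3$. Stepsizes that are too small leave the arrival time at a cliff predictable. Stepsizes that are too large let the estimator noise store energy, which can be released near the last iteration. The best balance gives $T^{-1/4}$, and this upper bound survives compression.

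The sharp dependence on $p$ and $n$ remains open. So do time-varying parameters, and the regime $\alpha^2T\gg1$ with compression or with $p=2$, where (5) is isotropic and our construction does not apply.

## Appendix

### A. Proof of Lemma 3

Keep the samples $\xi_i$, and let $a_i=\nabla F_i(z',\xi_i)$. Define
$$N_i=\frac4{h^2}wa_i^\top,\qquad\zeta_i'=\frac{(I+N_i)\zeta_i}{\|(I+N_i)\zeta_i\|}.$$
Given $\xi_i$, the density of $\zeta_i'$ relative to the uniform law is
$$|\det(I+N_i)|^{-1}\|(I+N_i)^{-1}\zeta\|^{-p}=1+\mathcal O(\|w\|).$$
This proves (i).

Next, $\zeta_i'-\zeta_i=N_i\zeta_i-\langle\zeta_i,N_i\zeta_i\rangle\zeta_i+\mathcal O(\|w\|^2)$. The second and fourth moments of the sphere give
$$p\,\mathbb E_\zeta[\zeta_i'\zeta_i'^\top-\zeta_i\zeta_i^\top]=\frac{p(N_i+N_i^\top)-2\operatorname{tr}(N_i)I}{p+2}+\mathcal O(\|w\|^2).$$
Apply the leading matrix to $a_i$ and take the inner product with $w$. The result is
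$$\frac4{h^2}\cdot\frac{p\|a_i\|^2\|w\|^2+(p-2)\langle a_i,w\rangle^2}{p+2}\ge\frac2{h^2}\|a_i\|^2\|w\|^2.$$
By (11), steering changes each estimator at $Z'$ by at most $C\|w\|$. By Assumption 3, the inner product of $w$ with the change in $\mathbb E\bar g$ is at least $(2-C\|w\|-C\sqrt\alpha)\|w\|^2$. This is at least $\|w\|^2$ for small $\bar w$.

Put $d=z'-z$ and $e=s'-s$, and let $d^+,e^+$ be these differences after one step. Combining the preceding bounds with the Lipschitz property of (4), we get
$$\mathbb E\|d^+\|^2\le(1-2\gamma+C\gamma^2)\|d\|^2+C\alpha\|Z'-Z\|^2,$$
$$\|e^+\|^2\le(1-c_s)\|e\|^2+C\gamma^2\|d\|^2+C\alpha^2\|Z'-Z\|^2.$$
Adding these proves (ii), for large $C_0$ and small $\bar\gamma$. ∎

### B. Proof of Lemma 4

**(i)** Run a reference chain from $Z$ and a steered chain from $Z'$ for $m-1$ steps, with the same added perturbations. Both stay in a fixed set $\mathcal D_C$ by Lemma 2. Use $w_k=\gamma_k(z_k'-z_k)/\alpha$, where
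$$\gamma_0=\max\{C_0\alpha,10/m\},\qquad\gamma_{k+1}=\min\{\bar\gamma,\ \gamma_k(1+\gamma_k/4)\}.$$
Stop steering at the first time $k^\dagger$ at which this formula gives $\|w_k\|>\bar w$. With $\delta_k=\|Z_k'-Z_k\|^2\mathbf 1_{k\le k^\dagger}$, Lemma 3 gives $\mathbb E_k\delta_{k+1}\le(1-\gamma_k)\delta_k$.

The process $\gamma_k^2\delta_k/\alpha^2$ is a nonnegative supermartingale with initial value $\mathcal O(\alpha)$. Thus steering is stopped with probability at most $C\alpha$. Also,
$$\mathbb E[\gamma_{k+1}\delta_{k+1}]\le\mathbb E[\gamma_k\delta_k]-\tfrac34\mathbb E[\gamma_k^2\delta_k],$$
so $\mathbb E\sum_k\|w_k\|^2\le\frac43\gamma_0\delta_0/\alpha^2\le C$.

Until the cap $\bar\gamma$ is reached, $1/\gamma_k$ decreases by at least $1/5$ per step. The cap is therefore reached within $\lceil m/2\rceil$ steps, and $\mathbb E\delta_{m-1}\le Ce^{-cm}$. Consequently $\|Z_{m-1}'-Z_{m-1}\|\le r^2$ outside an event of probability $C\alpha$.

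Take one more step without steering. For states at distance at most $r^2$, the uniform perturbation makes the one-step laws $Cr$-close in total variation. The law $\mathsf Q$ of $Z_m'$ therefore satisfies
$$\|\mathsf Q-P^m(Z,\cdot)\|_{\rm TV}\le\tfrac14,\qquad\mathrm{KL}(\mathsf Q\,\|\,P^m(Z',\cdot))\le C,$$
where the second bound comes from (15).

If $P^m(Z,\mathcal U)\ge1/2$, then $\mathsf Q(\mathcal U)\ge1/4$. The data-processing inequality gives $\frac14\log(1/P^m(Z',\mathcal U))\le C+\log2$, so $P^m(Z',\mathcal U)\ge c$. Hence $P^m(Z,\mathcal U)-P^m(Z',\mathcal U)\le\max\{1/2,1-c\}$ for every measurable $\mathcal U$.

**(ii)** Steer a reference chain towards HEDZOC with $\gamma=C_0\alpha$. Stop steering when HEDZOC leaves $\mathcal D_K$ or when the squared distance between the two states exceeds $r$. Before then, the steered chain lies in $\mathcal D_{K+1}$.

By Lemma 3, each step increases the expected squared distance by at most $r^2$. The second kind of stop thus occurs by time $T$ with probability at most $Tr$. By (15) and Pinsker's inequality, the steered path is within $C\sqrt{Tr}$ of the reference path in total variation. Since $\log T\le\alpha^{-1/3}$, we have $\sqrt{Tr}\le\alpha$. The claim follows because $\phi$ is bounded and Lipschitz. ∎

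### C. Proof of Lemma 7

Write $V_k=V(z_k)$, and let $G_k$ be the average of the estimators (4) evaluated at $z_k$. Then $\|G_k\|^2\le CV_k$ and $\|\mathbb E_kG_k-\nabla f(z_k)\|\le\ell\mu$. Moreover,
$$z_{k+1}=z_k-\alpha G_k+\mathcal O(\alpha\|s_k\|+\alpha^2).$$
Since $\|\mathbf g_k\|\le C(\sqrt{V_k}+\|s_k\|)$, Assumption 1 gives (23). It follows that $\mathbb E\|s_k\|^2\le C\alpha^2\mathbb E\Phi$ for $k\le2T$.

Smoothness and Young's inequality give
$$V_{k+1}+\frac\alpha{2\mathcal E}\|\nabla f(z_k)\|^2\le\Big(1+\frac{C\alpha^2}{\mathcal E}\Big)V_k+\frac{C\alpha}{\mathcal E}\|s_k\|^2+X_k,$$
where $X_k=-\frac\alpha{\mathcal E}\langle\nabla f(z_k),G_k-\mathbb E_kG_k\rangle$ is a martingale difference. Since $\alpha^2T\le\mathcal E$, Gronwall's inequality yields
$$\Phi\le C_4(K+\Xi),\qquad\Xi=\frac{C\alpha}{\mathcal E}\sum_{k<2T}\|s_k\|^2+\max_{k\le2T}\Big|\sum_{j<k}X_j\Big|.$$
Pathwise, $\sum_{k<2T}X_k^2\le C\alpha\Phi^2$. The Burkholder–Davis–Gundy inequality therefore gives $\mathbb E\Xi\le C\sqrt\alpha\,\mathbb E\Phi$.

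The iterates have finite second moments, so $\mathbb E\Phi<\infty$. For small $\alpha$ we conclude that $\mathbb E\Phi\le C$ and $\mathbb E(\Phi-C_4K)_+\le C\sqrt\alpha$. Taking $K'=C_4K+1$ completes the proof. ∎
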